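\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Ind}[1]{I\!\left\{#1\right\}}
\newcommand{\PF}{(\mathbf{P},\mathbf{F})}
\newcommand{\pars}{(\mathbf{m},\mathbf{c},\mathbf{F_0})}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Conjugacy of the semi-Markov beta-Stacy process: a proof by moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-Markov beta-Stacy process is a conjugate prior for discrete-time semi-Markov processes. Arf\`e, Peluso and Muliere deduced this from the conjugacy theorems for the Dirichlet and beta-Stacy processes. We give a short proof that uses neither. In suitable coordinates the likelihood is a monomial, so each posterior moment is a ratio of two prior moments, and conjugacy follows by cancelling rising factorials. The same cancellation yields the predictive laws and the urn characterization of the prior.

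\textbf{Running head:} Conjugacy by moments.
\end{abstract}

\section{Introduction}

A discrete-time semi-Markov process is governed by a transition matrix, which selects the states it visits, and by one distribution for each state, which selects the lengths of the visits. \citet{APM2021} proposed to learn both through the \emph{semi-Markov beta-Stacy process}. Under this prior the rows of the matrix are Dirichlet processes \citep{Ferguson1973} and the holding time distributions are beta-Stacy processes \citep{Walker1997}. A related conjugate prior in continuous time is due to \citet{Phelan1990}.

The main result of \citet[Theorem 4.1]{APM2021} is that the posterior given a finite path is again a semi-Markov beta-Stacy process, with explicit parameters. Their proof, the only one we know of, factorizes the likelihood and deduces that the components of the prior remain independent. It then matches each factor with an independent sampling scheme, treating the last visited state separately. The posterior itself comes from three quoted results: the conjugacy of the Dirichlet process, that of the beta-Stacy process for exact data, and that of the beta-Stacy process for censored data.

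We replace the three results, the independence argument and the distinction between states with one identity. If $x^{[p]}=x(x+1)\cdots(x+p-1)$ is the rising factorial, then
\begin{equation}\label{eq:rising}
x^{[p+q]}=x^{[p]}\,(x+p)^{[q]}.
\end{equation}
This gives all the joint posterior moments in one line, equation \eqref{eq:key} below. The only other tools are the normalizing constant of the Dirichlet density and the Stone--Weierstrass theorem. The state space may be countably infinite, prior weights may vanish, and the holding times may be bounded or unbounded.

The ingredients are classical, and our contribution is to show that they suffice. Writing a censored likelihood in terms of hazards is standard in survival analysis \citep{Hjort1990,Walker1997}, and \citet{Muliere2000} attach an urn to each hazard. The use of moments is borrowed from random walks in random environments. \citet{Enriquez2002} express the predictive laws of such walks as ratios of moments, and recover the law of the environment from a moment problem. \citet[equation (2.6) and Lemma 3]{Sabot2017} record the moment formula of our Lemma \ref{lem:moments} for finite graphs, and use it to identify a time-reversed Dirichlet environment.

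Our notation largely follows \citet{APM2021}. Intervals are sets of integers, except for $[0,1]$, and $x_{a:b}$ abbreviates $(x_a,\ldots,x_b)$. We take $0^0=1$, and $x^{[0]}=1$ like any empty product. In a beta or Dirichlet distribution, a coordinate with parameter zero vanishes almost surely. Thus $Beta(0,b)$ and $Beta(a,0)$ are the point masses at $0$ and $1$.

Sections \ref{sec:sm} and \ref{sec:prior} recall the model and the prior. Section \ref{sec:post} contains the proof of conjugacy. Sections \ref{sec:pred} and \ref{sec:urns} obtain the other two theorems of \citet{APM2021} as by-products, and Section \ref{sec:end} comments on the scope of the argument.

\section{Semi-Markov processes: definition and notation}\label{sec:sm}

Fix a finite or countably infinite state space $E$ and a starting state $l_0\in E$. A \emph{characteristic couple} $\PF$ consists of a transition matrix $\mathbf{P}=(P^{i,j})_{i,j\in E}$ with zero diagonal and a family $\mathbf{F}=(F^i)_{i\in E}$ of probability distributions on the positive integers. The $i$-th row of $\mathbf{P}$ is written $P^i$.

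\begin{definition}\label{def:sm}
Let $(L_h,T_h)_{h\geq0}$ satisfy $L_0=l_0$ and
\begin{equation}\label{eq:mr}
\Prob{T_h=s,\ L_{h+1}=j\mid L_{0:h},T_{0:h-1},\mathbf{P},\mathbf{F}}=F^{L_h}(\{s\})\,P^{L_h,j}.
\end{equation}
Put $\tau_h=T_0+\cdots+T_{h-1}$, with $\tau_0=0$. The process given by $S_t=L_h$ for $\tau_h\leq t<\tau_{h+1}$ is a \emph{semi-Markov process}, written $S\sim SM\PF$.
\end{definition}

\begin{remark}\label{rem:path}
Let $l(t)=t-\tau_r$ when $\tau_r\leq t<\tau_{r+1}$. Consecutive states $L_h$ are almost surely different, so $S_{0:t}$ splits uniquely into $r$ completed visits and an unfinished one. Specifying the path amounts to specifying $L_{0:r}$ and $T_{0:r-1}$ and requiring $T_r>l(t)$.
\end{remark}

\section{The semi-Markov beta-Stacy prior and its coordinates}\label{sec:prior}

The prior has two kinds of building blocks.

\begin{definition}[\citealp{Ferguson1973}]
Let $m$ be a finite non-zero measure on a countable set. The \emph{Dirichlet process} $Dir(m)$ is the law of a random probability measure whose masses on any finite partition $C_1,\ldots,C_d$ are jointly $Dirichlet(m(C_1),\ldots,m(C_d))$.
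\end{definition}

For a probability distribution $F_0$ on the positive integers, let $A(F_0)=\{s\geq1:F_0([s,\infty))>0\}$ be its set of \emph{attainable ages}.

\begin{definition}[\citealp{Walker1997}]\label{def:bs}
Let $c$ be a positive function on $A(F_0)$. A random distribution $F$ on the positive integers is a \emph{beta-Stacy process} $BS(c,F_0)$ if
\begin{equation}\label{eq:hazards}
F((u,\infty))=\prod_{s\leq u}(1-U_s),\qquad\text{and hence}\qquad F(\{u\})=U_u\prod_{s<u}(1-U_s),
\end{equation}
for all $u\in A(F_0)$, with independent \emph{hazards} $U_s\sim Beta\big(c(s)F_0(\{s\}),\,c(s)F_0((s,\infty))\big)$.
\end{definition}

\begin{remark}\label{rem:ages}
If there is a last attainable age, its hazard equals $1$ and $F$ has no mass beyond it. All other hazards are almost surely less than $1$. Hence $U_s=F(\{s\})/F([s,\infty))$ on $A(F_0)$, so $F$ and its hazards determine each other.
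\end{remark}

\begin{definition}[\citealp{APM2021}]\label{def:smbs}
For each $i\in E$, let $m^i$ be a finite non-zero measure on $E$ with $m^i(\{i\})=0$, and let $(c^i,F_0^i)$ be as in Definition \ref{def:bs}. We write $\PF\sim SMBS\pars$ if $P^i\sim Dir(m^i)$ and $F^i\sim BS(c^i,F_0^i)$ for all $i$, and all these components are independent.
\end{definition}

A beta variable is a Dirichlet process on two points, so the two kinds of blocks can be handled together. Introduce the following \emph{urns} $v$, each with a set of \emph{colors} $e$, a random probability vector $\omega_v=(\omega_{v,e})_e$, and weights $\alpha_v=(\alpha_{v,e})_e$. Here $i\in E$, $s\in A(F_0^i)$, and the $U^i_s$ are the hazards of $F^i$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
v & \text{colors} & \omega_v & \alpha_v\\ \hline
i & j\in E & (P^{i,j})_{j} & (m^i(\{j\}))_{j}\\
(i,s) & \text{black, white} & (U^i_s,\ 1-U^i_s) & \big(c^i(s)F_0^i(\{s\}),\ c^i(s)F_0^i((s,\infty))\big)
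\end{array}
\]
By Remark \ref{rem:ages}, the array $\omega$ and the couple $\PF$ determine each other, and Definition \ref{def:smbs} says exactly that $\omega$ has the law
\[
\mathcal{D}(\alpha)=\bigotimes_v Dir(\alpha_v).
\]

\section{Posterior computations by moments}\label{sec:post}

Fix a path $i_{0:t}$ such that the event $D=\{S_{0:t}=i_{0:t}\}$ has positive probability. Let $M^{i,j}(t)$ count its jumps from $i$ to $j$, with $M^{i,i}(t)=0$. Let $N^{i,t}(C)$ count its completed visits to $i$ whose length lies in $C$. For $s\in A(F_0^i)$, put
\begin{align*}
a^i_s&=c^i(s)F_0^i(\{s\})+N^{i,t}(\{s\}),\\
b^i_s&=c^i(s)F_0^i((s,\infty))+N^{i,t}((s,\infty))+\Ind{i=i_t,\ l(t)\geq s}.
\end{align*}

\begin{theorem}[{\citealp[Theorem 4.1]{APM2021}}]\label{thm:main}
Let $\PF\sim SMBS\pars$ and, given this couple, let $S\sim SM\PF$. Conditionally on $D$, the couple has law $SMBS(\mathbf{m_*},\mathbf{c_*},\mathbf{F_*})$, where, for $i,j\in E$ and $u\in A(F_0^i)$,
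\begin{gather}
m^i_*(\{j\})=m^i(\{j\})+M^{i,j}(t),\notag\\
F^i_*((u,\infty))=\prod_{s=1}^u\frac{b^i_s}{a^i_s+b^i_s},\qquad
c^i_*(u)=\frac{a^i_u+b^i_u}{F^i_*([u,\infty))}.\label{eq:update}
\end{gather}
\end{theorem}

\begin{remark}
The original statement lists the cases $i\neq i_t$ and $i=i_t$ separately. It writes the factors in \eqref{eq:update} as $1-a^i_s/(a^i_s+b^i_s)$, and $c^i_*(u)$ as $b^i_u/F^i_*((u,\infty))$. The latter ratio equals ours, except at a last attainable age, where it reads $0/0$.
\end{remark}

The proof needs only the moments of the prior. A \emph{count array} is an array $k=(k_{v,e})$ of non-negative integers, finitely many of which are non-zero. Writing $|\cdot|$ for the sum over the colors of an urn, let
\[
\omega^k=\prod_{v,e}\omega_{v,e}^{\,k_{v,e}},\qquad
Z_\alpha(k)=\prod_v\frac{\prod_e\alpha_{v,e}^{[k_{v,e}]}}{|\alpha_v|^{[\,|k_v|\,]}}.
\]

\begin{lemma}\label{lem:moments}
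For any non-negative weights $\alpha$ with $0<|\alpha_v|<\infty$ for all $v$, a random array $\omega$ with entries in $[0,1]$ has law $\mathcal{D}(\alpha)$ if and only if $\E{\omega^k}=Z_\alpha(k)$ for all count arrays $k$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $\omega\sim\mathcal{D}(\alpha)$. By independence it is enough to consider one urn $v$. If $k_{v,e}>0=\alpha_{v,e}$ for some $e$, both sides vanish. Otherwise, partition the colors into the singletons with $k_{v,e}>0$ and a remaining cell, which has exponent $0$ and is dropped if its weight is zero. Let $\beta$ and $p$ list the weights and exponents of the cells. The Dirichlet density has normalizing constant $B(\beta)=\prod_h\Gamma(\beta_h)/\Gamma(\sum_h\beta_h)$, so the moment is $B(\beta+p)/B(\beta)$. Since $\Gamma(x+q)/\Gamma(x)=x^{[q]}$, this is the factor of $Z_\alpha(k)$ indexed by $v$.

For the converse, $\omega$ takes values in a countable product of copies of $[0,1]$, a compact metrizable space. By the Stone--Weierstrass theorem, polynomials are dense in its continuous functions. Hence the moments determine the law.
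\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Remark \ref{rem:path} and \eqref{eq:mr}, the likelihood has a factor $F^i(\{u\})P^{i,j}$ for each completed visit to $i$ of length $u$ followed by $j$, and a last factor $F^{i_t}((l(t),\infty))$. Only attainable ages occur, because $\Prob{D}>0$. Substituting \eqref{eq:hazards} gives a monomial, $\Prob{D\mid\omega}=\omega^n$, in which $P^{i,j}$, $U^i_s$ and $1-U^i_s$ have the respective exponents
\[
M^{i,j}(t),\qquad N^{i,t}(\{s\}),\qquad N^{i,t}((s,\infty))+\Ind{i=i_t,\ l(t)\geq s}.
\]
For every count array $k$, Bayes' formula, Lemma \ref{lem:moments} and \eqref{eq:rising} give in turn
\begin{equation}\label{eq:key}
\E{\omega^k\mid D}=\frac{\E{\omega^{n+k}}}{\E{\omega^n}}=\frac{Z_\alpha(n+k)}{Z_\alpha(n)}=Z_{\alpha+n}(k).
\end{equation}
By Lemma \ref{lem:moments} again, the posterior law of $\omega$ is $\mathcal{D}(\alpha+n)$. That is, given $D$, all rows and hazards are independent, with $P^i\sim Dir(m^i_*)$ and $U^i_s\sim Beta(a^i_s,b^i_s)$.

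It remains to put the beta parameters in the form of Definition \ref{def:bs}. Define $F^i_*=\E{F^i\mid D}$. This is a probability distribution, and taking posterior means in \eqref{eq:hazards} gives the product in \eqref{eq:update}. It has the same attainable ages as $F^i_0$, since by Remark \ref{rem:ages} the mass $F^i([u,\infty))$ is almost surely positive for $u\in A(F^i_0)$ and almost surely zero otherwise. So $c^i_*$ is well defined and positive, and \eqref{eq:update} yields
\[
c^i_*(u)F^i_*(\{u\})=a^i_u,\qquad c^i_*(u)F^i_*((u,\infty))=b^i_u.
\]
Therefore $F^i\sim BS(c^i_*,F^i_*)$ given $D$.
\end{proof}

\begin{example}
The path $S_{0:5}=(1,1,2,1,1,1)$ has $l(5)=2$ and likelihood
\[
(1-U^1_1)\,U^1_2\,P^{1,2}\ \cdot\ U^2_1\,P^{2,1}\ \cdot\ (1-U^1_1)(1-U^1_2).
\]
The beta parameters of $U^1_1$, $U^1_2$ and $U^2_1$ increase by $(0,2)$, $(1,1)$ and $(1,0)$, while $m^1(\{2\})$ and $m^2(\{1\})$ increase by $1$. The censored visit supplies the last two factors, which are treated like all the others.
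\end{example}

The other sampling schemes mentioned by \citet{APM2021} need no further work, because \eqref{eq:key} holds whenever the likelihood is a constant times a monomial. For several conditionally independent paths, the monomials multiply and the count arrays add. If observation ends at a finite stopping time $\sigma$ of $S$, the event $D\cap\{\sigma=t\}$ is either empty or equal to $D$. If instead $\sigma$ is independent of $(S,\mathbf{P},\mathbf{F})$, this event has likelihood $\Prob{\sigma=t}\omega^n$.

\section{Predictive laws}\label{sec:pred}

Predictions are a special case of \eqref{eq:key}. Keep the notation of Section \ref{sec:post}, and put $i=i_t$ and $x=l(t)+1$. The age $x$ is attainable, since on $D$ the current holding time is at least $x$. Note that the indicator in $b^i_x$ vanishes.

\begin{theorem}[{\citealp[Theorem 5.1]{APM2021}}]\label{thm:pred}
Under the assumptions of Theorem \ref{thm:main},
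\begin{equation}\label{eq:pred}
\Prob{S_{t+1}=j\mid S_{0:t}=i_{0:t}}=
\begin{cases}
\dfrac{b^i_x}{a^i_x+b^i_x} & \text{if } j=i,\\[3ex]
\dfrac{a^i_x}{a^i_x+b^i_x}\cdot\dfrac{m^i_*(\{j\})}{m^i_*(E)} & \text{if } j\neq i.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Appending $j$ to the path multiplies its likelihood by a monomial $\omega^k$, namely $1-U^i_x$ if $j=i$ and $U^i_xP^{i,j}$ otherwise. The required probability is thus $Z_\alpha(n+k)/Z_\alpha(n)=Z_{\alpha+n}(k)$, which is \eqref{eq:pred}.
\end{proof}

\begin{definition}[\citealp{APM2021}]
A process that starts at $l_0$ and evolves according to \eqref{eq:pred} is a \emph{reinforced semi-Markov process}, written $S\sim RSM\pars$. It is \emph{recurrent} if almost surely it enters every state infinitely often.
\end{definition}

\section{Characterization by reinforced urns}\label{sec:urns}

The urns of Section \ref{sec:prior} are those of \citet[Section 6]{APM2021}. Urn $v$ starts with weight $\alpha_{v,e}$ on color $e$. A draw selects a color with probability proportional to its weight, and then adds $1$ to that weight. Start from $S_0=l_0$ and, when $S_t=i$, draw from urn $(i,l(t)+1)$. On white, set $S_{t+1}=i$. On black, let $S_{t+1}$ be a color drawn from urn $i$.

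The draws made in one step form the count array $k$ in the proof of Theorem \ref{thm:pred}. By induction, the weights after the path $i_{0:t}$ are the posterior weights $\alpha+n$. The next step therefore follows \eqref{eq:pred}, and the urns generate a reinforced semi-Markov process.

The next result contains Theorem 6.1 of \citet{APM2021}, which is the recurrent case. Its first assertion is the semi-Markov version of a known fact on directed edge reinforced walks \citep[Lemma 2]{Sabot2017}.

\begin{theorem}
Let $S\sim RSM\pars$. On a possibly enlarged probability space there is a couple $\PF\sim SMBS\pars$ given which $S\sim SM\PF$. If $S$ is recurrent, the couple is almost surely a measurable function of $S$, so no enlargement is needed.
\end{theorem}

\begin{proof}
Let $(\mathbf{P}',\mathbf{F}',S')$ follow the model of Theorem \ref{thm:main}. By Theorem \ref{thm:pred}, $S$ and $S'$ have the same law. Draw $\PF$ from a regular conditional distribution of $(\mathbf{P}',\mathbf{F}')$ given $S'$, evaluated at $S$. Then $(\mathbf{P},\mathbf{F},S)$ and $(\mathbf{P}',\mathbf{F}',S')$ have the same law, which proves the first assertion.

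Now let $S$ be recurrent, fix $i$, and let $\rho_1<\rho_2<\cdots$ be the indices $h$ with $L_h=i$. The pairs $Y_q=(T_{\rho_q},L_{\rho_q+1})$ are functions of $S$. The event $\{\rho_q=h\}$, and on it the pairs $Y_1,\ldots,Y_{q-1}$, are determined by $(L_{0:h},T_{0:h-1})$. Applying \eqref{eq:mr} on each such event shows that, given $\PF$, the $Y_q$ are independent with common law $F^i\otimes P^i$. By the strong law of large numbers, their limiting frequencies recover $F^i$ and $P^i$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The posterior law, the predictive laws and the urn scheme all express the identity $Z_\alpha(n+k)=Z_\alpha(n)Z_{\alpha+n}(k)$. An independent sample from a Dirichlet process on a countable set also has a monomial likelihood, and so do exact and right-censored samples from a discrete beta-Stacy process. Hence \eqref{eq:key} also proves the three conjugacy results that the original proof quotes.

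The argument also shows where the form of the model matters. Suppose that holding times depend on the next state as well, an extension that \citet{APM2021} attribute to \citet{Arfe2020}, and give their distributions $F^{i,j}$ independent beta-Stacy priors. An unfinished visit to $i$ now contributes $\sum_jP^{i,j}F^{i,j}((l(t),\infty))$. With one urn for each hazard of each $F^{i,j}$, the likelihood is a sum of monomials $\sum_j\omega^{n_j}$. Applying the calculation in \eqref{eq:key} term by term identifies the posterior as the mixture of the laws $\mathcal{D}(\alpha+n_j)$ with weights proportional to $Z_\alpha(n_j)$.

\end{document}
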